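# Training Equilibrium Solvers with Unbounded Gradients at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to train a generator that maps pseudo-games to approximate generalized Nash equilibria. For affine generators and smooth, strongly concave payoffs, Goktas et al. (2023) reach an $\varepsilon$-stationary point of a surrogate for the exploitability in $\tilde O(\varepsilon^{-6})$ gradient steps. They use a surrogate because coupled constraints can make the gradient of the true exploitability unbounded. We show that the true exploitability can be trained on directly. For an affine generator with $\omega$ mixture weights, a clipped Frank–Wolfe method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-4}\log\omega)$ approximate best-response computations. It needs no moment bound on the gradients, and no constraint qualification for jointly convex constraints. We prove a matching lower bound for randomized algorithms in high dimension. We also obtain an $O(\varepsilon^{-4})$ bound for smooth networks with a softmax output.

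## 1 Introduction

In markets, communication networks and emission agreements, the choices of each agent restrict what the others may do. Such interactions are modeled as *pseudo-games* (Arrow and Debreu, 1954), whose solutions are *generalized Nash equilibria* (GNE). When many related instances must be solved, it is natural to train one *generator* that predicts an equilibrium from a description of the instance. Its loss is the *exploitability*, the total gain available to the players through feasible unilateral deviations.

Goktas et al. (2023) point out that this loss need not be Lipschitz, and regard its unbounded gradients as an obstruction to first-order training. They therefore replace best responses by the output of a parametric discriminator. Their main theorem (Theorem 4.1) assumes smooth, strongly concave payoffs and affine generators and discriminators. It makes the gradient norm of the resulting empirical objective at most $\varepsilon$ using $\tilde O(\varepsilon^{-4})$ generator steps. Each is followed by $O(\varepsilon^{-2})$ discriminator steps, a number that grows as the discriminator's smallest nonzero singular value $\sigma_{\min}$ shrinks.

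That theorem leaves binding constraints untreated. It requires feasible outputs for all weights in $\mathbb R^\omega$, and an affine map from $\mathbb R^\omega$ into a compact set is constant. It is therefore best read as a statement about unconstrained actions. We treat binding constraints, including those that make the gradients unbounded.

### 1.1 Contributions

We count *visits*. A visit computes an approximate best response in one pseudo-game at one action profile.

**Affine generators (Theorem 1).** Under the payoff assumptions of Goktas et al., $O(\varepsilon^{-4}\log\omega)$ visits suffice to make the Frank–Wolfe gap of the true expected exploitability at most $\varepsilon$. On a training set of $k$ pseudo-games, $O(k\varepsilon^{-2})$ visits also suffice. These bounds involve no Lipschitz constant of the exploitability, no gradient variance and no $\sigma_{\min}$. If the exploitability is Hölder continuous, a visit takes logarithmically many projected gradient steps, so the total is $\tilde O(\varepsilon^{-4})$ steps in place of $\tilde O(\varepsilon^{-6})$.

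**Neural generators (Theorem 2).** For a smooth network followed by a softmax over feasible profiles, $O(\varepsilon^{-4})$ visits make the Euclidean gradient norm of the true expected exploitability at most $\varepsilon$.

**Optimality (Theorem 3).** When $\omega$ is polynomially large in $1/\varepsilon$, every algorithm with local access to the constraints needs $\Omega(\varepsilon^{-4}\log\omega)$ visits in the setting of Theorem 1. This holds even with exact best responses and repeated visits to the same pseudo-game.

Our algorithms differ from that of Goktas et al. In particular, they project onto the players' feasible sets and use the dual solution of a projection.

### 1.2 Additional Related Work

The conference version of Goktas et al. (2023) allows smooth networks within the adversarial formulation. Goktas and Greenwald (2022) minimize exploitability in a single pseudo-game, and Bemporad and Tatarenko (2026) learn solution maps from best-response data.

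For min-max problems *without* coupled constraints, $O(\varepsilon^{-4})$ is known under bounded variance (Yang et al., 2022), and $O(\varepsilon^{-3})$ with variance reduction (Luo et al., 2020). See Zhang et al. (2026) for lower bounds. The value function is smooth there, and we do not improve those rates. Work on coupled constraints (Tsaknakis et al., 2023; Lu and Mei, 2025; Cao et al., 2026) proceeds through Lagrangian or penalty reformulations. Hu et al. (2024) show that the Lagrangian reformulation preserves stationary points under a nondegeneracy condition and can add spurious ones without it. Our guarantee concerns the value function itself.

Nonconvex Frank–Wolfe methods were analyzed by Lacoste-Julien (2016) and, with a nonsmooth concave part, by Khamaru and Wainwright (2019). The stochastic rates $O(\varepsilon^{-4})$ (Reddi et al., 2016) and $O(\varepsilon^{-3})$ (Yurtsever et al., 2019) assume smoothness and bounded variance. Robust versions (Tang et al., 2022) still assume a bounded moment. We know of no earlier rate for our setting that dispenses with these assumptions.

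Several of our tools are borrowed. The clipped score resembles the estimator of Catoni (2012), and Lemma 3 is an offset inequality of the kind used by Liang et al. (2015). Lemma 2 adapts an argument of Lee et al. (2018). The lower bound uses the hidden-chain method (Nemirovski and Yudin, 1983; Carmon et al., 2020; Arjevani et al., 2023).

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $x_+=\max\{x,0\}$. The probability simplex $\Delta_\omega$, with $\omega\ge2$, has vertices $e_1,\dots,e_\omega$. All data and selections are assumed measurable.

### 2.2 Pseudo-Games

In a pseudo-game $\mathcal G$, each of $n$ players has a compact convex action space $\mathcal A_i$ and a payoff $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. Player $i$ must act in a compact convex set $\mathcal X_i(a_{-i})\subseteq\mathcal A_i$. Put $\mathcal X(a)=\prod_i\mathcal X_i(a_{-i})$, and let $\mathcal X=\{a:a\in\mathcal X(a)\}$ be the feasible profiles. As usual, $\mathcal X(\cdot)$ is continuous on $\mathcal X$. The *cumulative regret* and the *exploitability* are
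$$\psi(a,b)=\sum_i\big[u_i(b_i,a_{-i})-u_i(a)\big],\qquad \varphi(a)=\max_{b\in\mathcal X(a)}\psi(a,b).$$
On $\mathcal X$ we have $\varphi\ge0$, with equality exactly at the GNE.

We separate two kinds of constraints by writing
$$\mathcal X(a)=\{b:(a,b)\in\mathcal K,\ c_j(a,b)\ge0\text{ for all }j\}.$$
The compact convex set $\mathcal K\subseteq\mathcal A\times\mathcal A$ collects the jointly convex constraints, and we impose no regularity on it. The finitely many functions $c_j$, if any, need only be concave in $b$. Budget constraints are of this second kind.

### 2.3 Mathematical Preliminaries

For $F:\Delta_\omega\to\mathbb R$, we measure stationarity by the fastest rate of feasible descent,
$$\operatorname{gap}(w)=\sup_{w'\in\Delta_\omega}\ \limsup_{t\downarrow0}\frac{F(w)-F(w+t(w'-w))}{t}.$$
Where $F$ is differentiable relative to the simplex, this is the Frank–Wolfe gap $\max_{w'}\langle\nabla F(w),w-w'\rangle$.

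For $\Phi$ defined on an open convex set $U$, we call $\gamma$ a *$(\delta,L)$-supergradient* at $x$ if
$$\Phi(x')\le\Phi(x)+\delta+\langle\gamma,x'-x\rangle+\tfrac L2\|x'-x\|^2\qquad\text{for all }x'\in U.$$

## 3 Learning Equilibrium Mappings from the True Exploitability

Let $\mathcal D$ be a distribution over pseudo-games, possibly uniform on a training set. An affine generator has the form
$$h(\mathcal G;w)=\sum_{v=1}^\omega w_vx_v^{\mathcal G},\qquad w\in\Delta_\omega,$$
where the profiles $x_v^{\mathcal G}$ may depend on $\mathcal G$ arbitrarily. Any affine class whose weights range over a polytope with $\omega$ vertices can be written this way. Let $\mathcal C^{\mathcal G}=\operatorname{conv}\{x_v^{\mathcal G}\}$. The training objective is
$$F(w)=\mathbb E_{\mathcal G\sim\mathcal D}\,f^{\mathcal G}(w),\qquad f^{\mathcal G}(w)=\varphi^{\mathcal G}(h(\mathcal G;w)).$$

To see the difficulty, take the constraints $a_i^2\le a_{-i}$ on $[0,1]^2$ from Appendix D of Goktas et al., with payoffs $u_i=2a_i-a_i^2/2$. Then
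$$\varphi(a)=\sum_{i=1}^2\Big(2\sqrt{a_i}-\tfrac52a_i+\tfrac12a_i^2\Big).$$
The slope is infinite at the GNE $a=0$, where Slater's condition fails. Under a distribution of such instances, rare pseudo-games can dominate the mean gradient.

Our starting point is a consequence of the classical concavity of value functions: slopes in feasible directions can blow up only *upward*.

**Observation 1.** *Let $\mathcal C$ be convex, and suppose that every section $\mathcal K(a')=\{b':(a',b')\in\mathcal K\}$ with $a'\in\mathcal C$ is nonempty. Let $a$ lie in the relative interior of $\mathcal C$, and let $b$ maximize $\langle q,\cdot\rangle$ over $\mathcal K(a)$. Then there is a vector $p$ such that*
$$\langle q,b'-b\rangle\le\langle p,a'-a\rangle\qquad\text{for all }a'\in\mathcal C,\ b'\in\mathcal K(a').\tag{1}$$
*Every such $p$ satisfies $\langle p,a'-a\rangle\ge-\|q\|\operatorname{diam}\mathcal A$ for all $a'\in\mathcal C$.*

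Large upward slopes are handled by strong concavity. If a constraint relaxes quickly, the deviating player soon meets diminishing returns. The loss therefore lies below a *clipped* version of its linearization, with a negative quadratic term that pays for the sampling error (Lemmas 1 and 3).

## 4 Convergence and Oracle Complexity

### 4.1 Training Algorithm

The constants $\ell_1$ and $M$ below are defined in Section 4.2. A **visit** to $\mathcal G$ at weights $w>0$ has three steps.

1. Put $a=h(\mathcal G;w)$. Start from any $b^0\in\mathcal X(a)$, for instance $a$ itself or a discriminator's prediction. For $s=1,\dots,S$, let $b^s$ be the projection onto $\mathcal X(a)$ of $y^s=b^{s-1}+\nabla_b\psi(a,b^{s-1})/\ell_1$.

2. Put $b=b^S$ and take a dual solution $(\lambda,p)$ of the last projection. This means that $\lambda\ge0$, that $\lambda_jc_j(a,b)=0$, and that (1) holds on $\mathcal C^{\mathcal G}$ with
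$$q=\ell_1(y^S-b)+\sum_j\lambda_j\nabla_bc_j(a,b).$$

3. With $\mathcal L=\psi+\sum_j\lambda_jc_j$, return the slopes
$$g_v=\langle\nabla_a\mathcal L(a,b)+p,\ x_v^{\mathcal G}-a\rangle,\qquad v=1,\dots,\omega.$$

For polyhedral constraints, step 2 amounts to reading off the multipliers of a quadratic program.

> **Algorithm 1: Clipped Exploitability Descent**
>
> **Inputs:** $\bar w_0\in\Delta_\omega$, $\eta,\rho,B,S,T$. For $t=0,\dots,T-1$:
>
> 1. Draw $\zeta_1,\dots,\zeta_{\omega-1}$ independently and uniformly from $[\frac1{3\omega},\frac2{3\omega}]$, and put $\zeta_\omega=1-\sum_{v<\omega}\zeta_v$. Set $w_t=(1-\rho)\bar w_t+\rho\zeta$.
> 2. Draw $B$ independent pseudo-games from $\mathcal D$. Visit each at $w_t$ and set $Y_v^{\mathcal G}=\min\{\eta g_v^{\mathcal G}/M,\,1\}$.
> 3. Choose $v_t$ to minimize the batch mean of $Y_v^{\mathcal G}-(Y_v^{\mathcal G})^2/4$.
> 4. Set $\bar w_{t+1}=(1-\eta)w_t+\eta e_{v_t}$.
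>
> **Output:** $\hat w$, chosen uniformly from $w_0,\dots,w_{T-1}$.

### 4.2 Convergence bounds

The following conditions hold with common constants for all $\mathcal G$ in the support of $\mathcal D$.

**Assumption 1.** The diameter of $\mathcal A$ is at most $D$, and:

1. (Smoothness) On $\mathcal A\times\mathcal A$, $\nabla\psi$ has norm at most $\ell_0$ and is $\ell_1$-Lipschitz.
2. (Strong concavity) Each $u_i$ is $\mu$-strongly concave in $a_i$, where $0<\mu\le\ell_1$.
3. (Feasible generator) $\mathcal C^{\mathcal G}\subseteq\mathcal X^{\mathcal G}$.

**Assumption 2** (void if all constraints are jointly convex). Each $\nabla c_j$ has norm at most $\ell_0$ and is $\ell_1$-Lipschitz. For some $\tau>0$, every $a\in\mathcal C^{\mathcal G}$ admits $\bar b\in\mathcal K(a)$ with $c_j(a,\bar b)\ge\tau$ for all $j$.

Put $\Lambda=1+\ell_0D/\tau$, with $\Lambda=1$ if there are no $c_j$. Our bounds depend on the single scale
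$$M=4\Lambda^2(\ell_0^2+\ell_1^2D^2)/\mu .$$
Since $\psi(a,a)=0$, we have $0\le f^{\mathcal G}\le\ell_0D\le M/8$. By Berge's theorem and dominated convergence, $F$ is continuous. So for each $\varepsilon>0$ there is $\rho\in(0,1]$ with
$$|F(w)-F(w')|\le\frac{\varepsilon^2}{16M}\qquad\text{whenever }\|w-w'\|_1\le2\rho.\tag{2}$$

**Theorem 1 (Convergence to a Stationary Point).** *Suppose that Assumptions 1 and 2 hold, $0<\varepsilon\le M$, and $\rho$ satisfies (2). Run Algorithm 1 with*
$$\eta=\frac{\varepsilon}{2M},\quad T=\Big\lceil\frac{2M^2}{\varepsilon^2}\Big\rceil,\quad B=\Big\lceil\frac{128M^2\log\omega}{\varepsilon^2}\Big\rceil,\quad S=1+\Big\lceil\frac{2\ell_1}{\mu}\log\frac{10^4M^2\omega^5}{\rho^2\varepsilon^2}\Big\rceil.$$
*Then $F$ is almost surely differentiable at $\hat w$, and $\mathbb E\operatorname{gap}(\hat w)\le\varepsilon$. The same holds if $\mathcal D$ is uniform on $k$ pseudo-games and every batch is the whole set. With the cheaper choice, and $k=\infty$ for general $\mathcal D$, the number of visits is*
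$$O\Big(\frac{M^2}{\varepsilon^2}\min\Big\{k,\ \frac{M^2\log\omega}{\varepsilon^2}\Big\}\Big).$$

The number of visits does not depend on $\rho$. If $F$ is Hölder with exponent $\alpha$ and constant $H$, we can take $\log(1/\rho)=O(\alpha^{-1}\log(2+HM/\varepsilon^2))$. The guarantee holds for $\mathcal D$ itself, so no separate generalization bound is needed. If $F$ is convex, it also gives $\mathbb EF(\hat w)-\min F\le\varepsilon$.

Next, let a network with weights $\theta\in\mathbb R^d$ choose the mixture:
$$\pi^{\mathcal G}(\theta)=\operatorname{softmax}\big(z^{\mathcal G}(\theta)\big),\qquad \Phi(\theta)=\mathbb E_{\mathcal G}\,f^{\mathcal G}\big(\pi^{\mathcal G}(\theta)\big).$$
Goktas et al. use this output layer for the Kyoto mechanism. It turns out to remove the singularity of the exploitability altogether.

**Theorem 2 (Neural Generators).** *Suppose that Assumptions 1 and 2 hold and every logit is $C^2$, with $\|\nabla z_v^{\mathcal G}\|\le\beta$ and $\|\nabla^2z_v^{\mathcal G}\|\le\beta^2$. Then $\Phi$ is $2\beta M$-Lipschitz. For $0<\varepsilon\le\beta M$, the perturbed gradient method of Appendix A.3 returns a point $\hat\theta$, almost surely one of differentiability, with $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\varepsilon^2$. It makes*
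$$O\Big(\frac{\beta^2M^2}{\varepsilon^2}\min\Big\{k,\ \frac{\beta^2M^2}{\varepsilon^2}\Big\}\Big)$$
*visits, each with $S=O\big(\frac{\ell_1}{\mu}\log\frac{2d\beta M}{\varepsilon}\big)$.*

**Remark 1.** If payoffs are only concave in the player's own action, both theorems apply with $\psi$ replaced by $\psi(a,b)-\frac\mu2\|a-b\|^2$. The resulting regularized exploitability still vanishes on $\mathcal X$ exactly at the GNE, because the optimality condition at $b=a$ is unchanged.

### 4.3 Lower bounds

A *local algorithm* is a randomized procedure with access to independent pseudo-games $\mathcal G_1,\mathcal G_2,\ldots\sim\mathcal D$. In a visit it adaptively names an index $j$ and a profile $a$. It then learns the germ of $\mathcal X^{\mathcal G_j}(\cdot)$ at $a$, that is, the correspondence on an arbitrarily small neighborhood. Indices may be repeated.

In the instances below, the payoffs and the generator are the same for all pseudo-games and are known in advance. A visit therefore determines exact best responses, dual solutions and all derivatives of the exploitability. Algorithm 1 is local on these instances.

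**Theorem 3 (Optimality).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\omega\ge\varepsilon^{-90}$. For every local algorithm making at most $c\,\varepsilon^{-4}\log\omega$ visits, there is a distribution of two-player pseudo-games on which its output has $\operatorname{gap}(\hat w)\ge2\varepsilon$ with probability at least $3/4$. All constraints are jointly convex and polyhedral, and Assumption 1 holds with $(\ell_0,\ell_1,\mu,D)=(6,2,1,3)$.*

For general distributions and $\omega$ in this range, Theorem 1 is thus optimal up to a constant factor. In particular, the $\varepsilon^{-3}$ rate of variance reduction does not survive coupled constraints.

## 5 Conclusion

Unbounded gradients do not prevent first-order training on the true exploitability. For affine generators in high dimension, the optimal number of visits is $\Theta(\varepsilon^{-4}\log\omega)$, and smooth softmax networks need $O(\varepsilon^{-4})$. As in Goktas et al., the guarantees concern stationarity, and a stationary generator need not output equilibria. Constraints that are neither jointly convex nor uniformly strictly feasible remain open.

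## Appendix A: Omitted Results and Proofs

### A.1 What a visit certifies

*Proof of Observation 1.* The function $a'\mapsto\max_{b'\in\mathcal K(a')}\langle q,b'\rangle$ is finite and concave on $\mathcal C$, and equals $\langle q,b\rangle$ at $a$. A finite concave function has a supergradient at each relative interior point of its domain (Rockafellar, 1970, Theorem 23.4). This gives (1). The last claim follows by choosing any $b'\in\mathcal K(a')$. ∎

Define $\chi(x)=x-x^2/2$ for $x\le1$ and $\chi(x)=1/2$ for $x\ge1$. This function is nondecreasing, and $x-x^2/2\le\chi(x)\le x$ for all $x$.

**Lemma 1 (Clipped Upper Model).** *Under Assumptions 1 and 2, a visit at $w>0$ is well defined. Its output satisfies $\langle g,w\rangle=0$ and $-M\le g_v\le M/w_v$. With $\delta=Me^{-(S-1)\mu/(2\ell_1)}$, every $w'\in\Delta_\omega$ satisfies*
$$f^{\mathcal G}(w')\le f^{\mathcal G}(w)+\delta+M\chi\Big(\frac{\langle g,w'-w\rangle}{M}\Big)+\frac M8\|w'-w\|_1^2.\tag{3}$$

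*Proof.* **The dual solution.** The point $b$ minimizes $\frac{\ell_1}2\|\cdot-y^S\|^2$ over $\mathcal K(a)$ subject to $c_j(a,\cdot)\ge0$. By Slater's condition for the $c_j$, there are complementary multipliers $\lambda\ge0$ such that $b$ maximizes $\langle q,\cdot\rangle$ over $\mathcal K(a)$. Since $w>0$, the profile $a$ is in the relative interior of $\mathcal C^{\mathcal G}$. Observation 1 supplies $p$.

Because $b^{S-1}\in\mathcal X(a)$, we have $\ell_1\|y^S-b\|\le\ell_1\|y^S-b^{S-1}\|\le\ell_0$. Concavity of the $c_j$ and complementarity give
$$0\ge\langle q,\bar b-b\rangle\ge-\ell_0D+\tau\|\lambda\|_1.$$
Thus $1+\|\lambda\|_1\le\Lambda$. It follows that $\|q\|$ and $\|\nabla\mathcal L\|$ are at most $\Lambda\ell_0$, and that $\nabla\mathcal L$ is $\Lambda\ell_1$-Lipschitz. Also, $\mathcal L$ is $\mu$-strongly concave in $b$.

The identity $\langle g,w\rangle=0$ follows from $a=\sum_vw_vx_v^{\mathcal G}$. Observation 1 gives $g_v\ge-2\Lambda\ell_0D\ge-M$. Together these imply $w_vg_v\le M$.

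**The inner loop error.** We have $\nabla_b\mathcal L(a,b)=q+r$, where
$$r=\nabla_b\psi(a,b^S)-\nabla_b\psi(a,b^{S-1})+\ell_1(b^S-b^{S-1}).$$
Projected gradient ascent with step $1/\ell_1$ on an $\ell_1$-smooth, $\mu$-strongly concave function satisfies $\|b^s-b^*\|^2\le e^{-s\mu/\ell_1}\|b^0-b^*\|^2$, where $b^*$ is the maximizer (Bubeck, 2015, Theorem 3.10). Hence
$$\|r\|D\le4\ell_1D^2e^{-(S-1)\mu/(2\ell_1)}\le\delta.$$

**The upper model.** Let $a'=h(\mathcal G;w')$ and $b'\in\mathcal X(a')$. Put $d_a=\|a'-a\|$, $d_b=\|b'-b\|$ and
$$y=\langle\nabla_a\mathcal L(a,b),a'-a\rangle+\langle q,b'-b\rangle .$$
By (1), $y\le\langle g,w'-w\rangle$. Also $\psi(a',b')\le\mathcal L(a',b')$ and $\mathcal L(a,b)=\psi(a,b)\le\varphi(a)$. Use smoothness to pass from $(a',b')$ to $(a,b')$, and strong concavity to pass from there to $(a,b)$. This yields
$$\psi(a',b')\le\varphi(a)+\delta+y-\frac\mu2d_b^2+\Lambda\ell_1d_ad_b+\frac{\Lambda\ell_1}2d_a^2.$$
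Now use
$$\Lambda\ell_1d_ad_b\le\frac\mu4d_b^2+\frac{\Lambda^2\ell_1^2}{\mu}d_a^2,\qquad \frac{y^2}{2M}\le\frac{\Lambda^2\ell_0^2(d_a^2+d_b^2)}{M}\le\frac\mu4(d_a^2+d_b^2).$$
Since $\mu\le\Lambda\ell_1$, we obtain
$$\psi(a',b')\le\varphi(a)+\delta+y-\frac{y^2}{2M}+\frac{2\Lambda^2\ell_1^2}{\mu}d_a^2.$$
Here $y-y^2/(2M)\le M\chi(y/M)\le M\chi(\langle g,w'-w\rangle/M)$, and $d_a\le\frac D2\|w'-w\|_1$. Maximizing over $b'$ proves (3). ∎

The next lemma shows that approximate supergradients are close to true gradients at a random point.

**Lemma 2 (Gradient Error).** *Let $U\subseteq\mathbb R^d$ be open and convex. Suppose that, for every $\delta>0$, the function $\Phi:U\to\mathbb R$ has a $(\delta,L)$-supergradient of norm at most $G$ at every point. Then $\Phi$ has a $(0,L)$-supergradient everywhere, is $G$-Lipschitz, and is differentiable almost everywhere.*

*Moreover, let $x$ be uniform on an axis-parallel cube of side $r$ whose concentric open cube of side $2r$ lies in $U$. For any $(\delta,L)$-supergradients $\gamma(x)$ and any $0<t<r/2$,*
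$$\mathbb E\|\gamma(x)-\nabla\Phi(x)\|_1\le d\Big(\frac{2\delta}t+Lt+\frac{2Gt}r\Big).$$

*Proof.* A limit point as $\delta\to0$ is a $(0,L)$-supergradient of norm at most $G$. Applying its defining inequality along finer and finer subdivisions of a segment shows that $\Phi$ is $G$-Lipschitz. By Rademacher's theorem, $\Phi$ is differentiable almost everywhere. At such points the $(0,L)$-supergradient equals $\nabla\Phi$.

Fix a coordinate $j$ and put $Q(x)=(\Phi(x+te_j)-\Phi(x))/t$, so that $|Q|\le G$. Testing the supergradient inequality at $x\pm te_j$ places both $\gamma_j(x)$ and $\partial_j\Phi(x)$ in the interval
$$\Big[Q(x)-\frac\delta t-\frac{Lt}2,\ \ Q(x-te_j)+\frac\delta t+\frac{Lt}2\Big].$$
The laws of $x$ and $x-te_j$ have total variation distance $t/r$. Hence $\mathbb E[Q(x-te_j)-Q(x)]\le2Gt/r$. Sum over $j$. ∎

### A.2 Affine generators

**Lemma 3 (Vertex Selection).** *Let $Y$ be a random vector in $[-1,1]^\omega$ and put $m_v=\mathbb E[Y_v-Y_v^2/2]$. Let $\hat v$ minimize the mean $\hat W_v$ of $W_v=Y_v-Y_v^2/4$ over $B$ independent copies of $Y$. Then*
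$$\mathbb E\,m_{\hat v}\le\min_v\mathbb EY_v+\frac{8\log\omega}{B}.$$
*If $\hat W_v$ is replaced by $\mathbb EW_v$, the last term can be dropped.*

*Proof.* We have $|W_v|\le\frac54|Y_v|$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Hence
$$\log\mathbb Ee^{-W_v/8}\le-\tfrac18\mathbb EW_v+\tfrac{25}{1024}\mathbb EY_v^2\le-\tfrac18m_v.$$
By independence, $\mathbb E\exp\big(\frac B8(m_v-\hat W_v)\big)\le1$ for each $v$. Summing over $v$ and applying Jensen's inequality gives $\mathbb E\max_v(m_v-\hat W_v)\le8\log\omega/B$. Finally,
$$\mathbb E\hat W_{\hat v}\le\min_v\mathbb EW_v\le\min_v\mathbb EY_v.$$
The exact case follows from $m_v\le\mathbb EW_v\le\mathbb EY_v$. ∎

*Proof of Theorem 1.* The choice of $S$ gives $\delta\le\rho^2\varepsilon^2/(10^4M\omega^5)$. Write $\bar g(w)=\mathbb E_{\mathcal G}g^{\mathcal G}(w)$, which is finite by Lemma 1. Put $\Gamma_t=-\min_v\bar g_v(w_t)$.

**Progress.** Condition on $w_t$. By Lemma 1, each $Y_v^{\mathcal G}$ lies in $[-1,1]$, and $\chi(\eta g_v^{\mathcal G}/M)=Y_v^{\mathcal G}-(Y_v^{\mathcal G})^2/2$. Averaging (3) over $\mathcal G$ gives, for every $v$,
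$$F\big((1-\eta)w_t+\eta e_v\big)\le F(w_t)+\delta+Mm_v+M\eta^2/2.$$
Apply Lemma 3 together with $M\min_v\mathbb EY_v\le-\eta\Gamma_t$, and use (2) for the next perturbation. Defining $w_T$ by one extra perturbation, we get for all $t<T$
$$\mathbb EF(w_{t+1})\le\mathbb EF(w_t)-\eta\,\mathbb E\Gamma_t+\delta+\frac{8M\log\omega}B+\frac{\varepsilon^2}{16M}+\frac{M\eta^2}2.$$
The term containing $B$ is absent for full batches. Each of the first three error terms is at most $\eta\varepsilon/8$, and the last equals $\eta\varepsilon/4$. Since $0\le F\le M/8$, summing gives
$$\frac1T\sum_{t<T}\mathbb E\Gamma_t\le\frac{M}{8\eta T}+\frac{5\varepsilon}8\le\frac{3\varepsilon}4.\tag{4}$$

**From slopes to the gap.** Condition on $\bar w_t$ and use the first $\omega-1$ weights as coordinates. Then $w_t$ is uniform on a cube of side $r=\rho/(3\omega)$. On the concentric open cube $U$ of side $2r$, all $\omega$ weights are at least $\rho/(6\omega)$.

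By (3) and $\chi(x)\le x$, the vector $\gamma=(\bar g_j-\bar g_\omega)_{j<\omega}$ is a $(\delta,L)$-supergradient of $F$ on $U$ with $L=M\omega$. Its norm is at most $G=12M\omega^{3/2}/\rho$. This holds for every $S$, so Lemma 2 applies, and $F$ is almost surely differentiable at $w_t$.

We have $L+2G/r\le73M\omega^{5/2}/\rho^2$. Using the increment $\varepsilon\rho^2/(600M\omega^4)<r/2$ in Lemma 2 gives
$$\mathbb E\|\gamma(w_t)-\nabla F(w_t)\|_1\le\varepsilon/8+\varepsilon/8.$$
Two points of the simplex differ by at most $1$ in each coordinate, and $\langle\bar g(w_t),w_t\rangle=0$. Therefore
$$\operatorname{gap}(w_t)\le\Gamma_t+\|\gamma(w_t)-\nabla F(w_t)\|_1 .$$
Combining this with (4) proves the theorem. ∎

### A.3 Neural generators

*Proof of Theorem 2.* Put $G=2\beta M$ and $L=22\beta^2M$.

**Bounded supergradients.** Fix $\mathcal G$. Along any unit direction in $\mathbb R^d$,
$$(\log\pi_v)'=z_v'-\mathbb E_\pi z',\qquad(\log\pi_v)''=z_v''-\mathbb E_\pi z''-\operatorname{Var}_\pi z'.$$
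Hence $|\pi_v'|\le2\beta\pi_v$ and $|\pi_v''|\le7\beta^2\pi_v$. Let $g$ be the result of a visit at $\pi(\theta)$, and define
$$s(\theta')=\sum_v(g_v+M)\pi_v(\theta'),\qquad\gamma^{\mathcal G}(\theta)=\nabla s(\theta).$$
By Lemma 1, the coefficients $g_v+M$ are nonnegative and $s(\theta)=M$. It follows that $\|\nabla s\|\le2\beta s$ and $\|\nabla^2s\|\le7\beta^2s$ everywhere. In particular, $\|\gamma^{\mathcal G}(\theta)\|\le G$.

If $\|u\|\le1/(2\beta)$, then $s\le eM$ on the segment from $\theta$ to $\theta+u$. Thus
$$\langle g,\pi(\theta+u)-\pi(\theta)\rangle=s(\theta+u)-s(\theta)\le\langle\gamma^{\mathcal G},u\rangle+10\beta^2M\|u\|^2 .$$
Also $\|\pi(\theta+u)-\pi(\theta)\|_1\le2\beta\|u\|$. So (3) gives
$$f^{\mathcal G}(\pi(\theta+u))\le f^{\mathcal G}(\pi(\theta))+\delta+\langle\gamma^{\mathcal G},u\rangle+\tfrac L2\|u\|^2.$$
For $\|u\|>1/(2\beta)$ the same inequality holds because $M/8+G\|u\|\le\frac L2\|u\|^2$. Thus $\bar\gamma=\mathbb E_{\mathcal G}\gamma^{\mathcal G}$ is a $(\delta,L)$-supergradient of $\Phi$ of norm at most $G$. By Lemma 2, $\Phi$ is $G$-Lipschitz.

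**The method.** Let $r=\varepsilon/(2L\sqrt d)$ and $T=\lceil4LM/\varepsilon^2\rceil$. Starting from any $\bar\theta_0$, draw $\theta_t$ uniformly from the cube of side $r$ centered at $\bar\theta_t$, and set $\bar\theta_{t+1}=\theta_t-\hat\gamma_t/L$. Here $\hat\gamma_t$ averages $\gamma^{\mathcal G}(\theta_t)$ over $\lceil16G^2/\varepsilon^2\rceil$ independent pseudo-games, or over the whole training set. Output a uniformly chosen $\theta_t$ with $t<T$.

The perturbation has mean zero, so a $(0,L)$-supergradient at $\bar\theta_t$ gives $\mathbb E\Phi(\theta_t)\le\mathbb E\Phi(\bar\theta_t)+\varepsilon^2/(32L)$. The conditional variance of $\hat\gamma_t$ is at most $\varepsilon^2/16$, so
$$\mathbb E\Phi(\bar\theta_{t+1})\le\mathbb E\Phi(\theta_t)+\delta-\frac{\mathbb E\|\bar\gamma(\theta_t)\|^2}{2L}+\frac{\varepsilon^2}{32L}.$$
If $\delta\le\varepsilon^2/(32L)$, summing and using $0\le\Phi\le M/8$ yields $\mathbb E\|\bar\gamma(\hat\theta)\|^2\le\varepsilon^2/4$.

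Apply Lemma 2 with the increment
$$t_0=\min\Big\{\frac r4,\ \frac{\varepsilon^2}{16Gd(L+2G/r)}\Big\},$$
and require also $\delta\le\varepsilon^2t_0/(32Gd)$. Then
$$\mathbb E\|\bar\gamma(\hat\theta)-\nabla\Phi(\hat\theta)\|^2\le2G\,\mathbb E\|\bar\gamma(\hat\theta)-\nabla\Phi(\hat\theta)\|_1\le\varepsilon^2/4.$$
Hence $\mathbb E\|\nabla\Phi(\hat\theta)\|^2\le\varepsilon^2$. Both requirements on $\delta$ hold when $\delta/M$ is a small absolute multiple of $(\varepsilon/(d\beta M))^5$, which gives the stated $S$. ∎

### A.4 The lower bound

**The instance.** Set
$$m=\lfloor1/(20\varepsilon)\rfloor,\qquad N=m^2,\qquad\nu=m^{-4},\qquad K=\lfloor\omega^{1/3}\rfloor\ge m^{30}.$$
We take $\varepsilon_0$ small, so that $m$ is large. Reserve $N$ disjoint groups of coordinates, each made of $K$ blocks of size $K$. This is possible because $NK^2\le\omega$. In group $s$, select a block $C_s$ and a *key* $v_s\in C_s$. These choices determine $\mathcal D$.

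A pseudo-game is specified by independent variables $\xi_v$. Outside the selected blocks, $\xi_v=0$. For $v\in C_s$ we take $\xi_v\in\{\frac12,1\}$, with
$$\mathbb E\xi_{v_s}=r_s:=\frac34+\frac s{8N},\qquad\mathbb E\xi_v=r_s-\frac1{8m}\quad(v\ne v_s).$$
With the convention $w_{v_0}\equiv1$, define on $\Delta_\omega$
$$A_s(w)=\sum_{v\in C_s}\xi_vw_v+\nu w_{v_{s-1}}-\nu^2,\qquad R(w)=\sum_{s=1}^N\big(A_s(w)\big)_+.$$
The function $R$ is convex and piecewise affine, with $0\le R\le1+2\nu\le2$.

Player 1 chooses $a_1\in\Delta_\omega$ and has payoff $-\|a_1\|^2$. Player 2 chooses $a_2\in[0,2]$ subject to $a_2\le2-R(a_1)$, and has payoff $3a_2-a_2^2/2$. The generator is $h(\mathcal G;w)=(w,0)$. The constraint is jointly convex, and Assumption 1 holds with the stated constants. Player 2's best response is $2-R$, so
$$f^{\mathcal G}(w)=\|w\|^2-R(w)-\tfrac12R(w)^2+4-1/\omega .$$

**Lemma 4 (Stationary Points Contain the Last Key).** *For large $m$, every $w\in\Delta_\omega$ with $w_{v_N}\le\nu$ has $\operatorname{gap}(w)\ge1/(10m)$.*

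*Proof.* Let $t\le N$ be the largest index such that $w_{v_{t-1}}>\nu$ or $\sum_{v\in C_t}w_v>\nu$. The index $1$ qualifies. Then $A_t(w)>0$ for every $\xi$. By maximality, or by hypothesis if $t=N$, we have $w_{v_t}\le\nu$. The blocks $C_s$ with $s>t$ carry total mass at most $N\nu$.

Let primes denote one-sided derivatives at $w$ in the direction $e_{v_t}-w$. There are $\alpha_s\in[0,1]$, with $\alpha_sA_s(w)=(A_s(w))_+$ and $\alpha_t=1$, such that
$$R'=\sum_s\alpha_s\big(A_s(e_{v_t})-A_s(w)\big)\ge\xi_{v_t}-R-N\nu^2 .$$
Put $Z=\sum_{v\ne v_t}\xi_vw_v$. Then $|R-Z|\le3\nu$, and so
$$-(f^{\mathcal G})'=2\|w\|^2-2w_{v_t}+(1+R)R'\ge2\|w\|^2+(1+Z)(\xi_{v_t}-Z)-O(\nu).$$
The variable $Z$ is independent of $\xi_{v_t}$, and $\operatorname{Var}Z\le\|w\|^2$. Since $\mathcal D$ has finite support, we may take expectations:
$$\operatorname{gap}(w)\ge\|w\|^2+(1+\mathbb EZ)(r_t-\mathbb EZ)-O(\nu).$$

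Let $y$ be the mass of $w$ on the keys $v_s$ with $t-m<s\le t$. There are at most $m$ of them, so $\|w\|^2\ge y^2/m$. Their means are at most $r_t$. Every other coordinate outside the later blocks has mean at most $r_t-1/(8m)$. Thus $r_t-\mathbb EZ\ge(1-y)/(8m)-N\nu$, and
$$\operatorname{gap}(w)\ge\frac1m\Big(y^2+\frac{1-y}8\Big)-O(m^{-2})\ge\frac{31}{256m}-O(m^{-2})\ge\frac1{10m}.\qquad∎$$

*Proof of Theorem 3.* Choose each $C_s$ uniformly in its group and each $v_s$ uniformly in $C_s$, independently over $s$. The *data of stage $s$* are $C_s$, $v_s$, and the restrictions to $C_s$ of $\xi$ in all the sampled pseudo-games. These data are independent across stages.

Fix the algorithm's random bits and count its output as a final visit. Put $J=\lfloor m^2\log K\rfloor$, and suppose that there are at most $NJ/2$ visits. This budget has order $\varepsilon^{-4}\log\omega$.

A visit with $a_1=w$ *touches* a coordinate or a block if $w$ gives it mass at least $\nu^2/2$. It touches at most $2m^8$ coordinates and at most $2m^8$ blocks. If $s\ge2$ and it touches neither $C_s$ nor $v_{s-1}$, then $A_s<0$ near $w$.

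**A simulated oracle.** Keep a stage counter $t$, initially $1$. If a visit touches $v_t$, increase $t$ by one. Then answer using only the terms $s\le t$ of $R$. Stop if $t$ exceeds $N$. By the preceding paragraph, all answers are correct unless some visit made in a stage $t$ touches a block $C_s$ with $s>t$. Call this event $E$.

While the counter is below $s$, the simulation has not used the data of stage $s$. A union bound over visits and stages gives
$$\Pr(E)\le\frac{NJ}2\cdot N\cdot\frac{2m^8}K\le\frac{m^{14}\log K}K\le\frac18 .$$

**The length of a stage.** Call a stage *short* if it is completed within $J$ visits. Condition on the data of the stages before $t$ and on $C_t$, and suppose that stage $t$ is reached. Continue the simulation for $J$ visits with the counter frozen at $t$. Let $U$ be the set of coordinates touched, so that $|U|\le2m^8J$. If the stage is short, then $v_t\in U$.

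The set $U$ is a fixed function of the restrictions $\xi|_{C_t}$ of at most $J$ pseudo-games, including the one visited when the stage opened. List these in order of first use and pad the list to length $J$. Given $v_t=v$, they are independent and identically distributed. Call their joint law $P_v$, and let $P_0$ be the law under which every coordinate has the non-key mean.

The probabilities that $\xi_v=1$ lie in $[\frac14,\frac34]$ and differ by $1/(4m)$ between key and non-key. Hence
$$\mathbb E_0\Big(\frac{dP_v}{dP_0}\Big)^2\le\Big(1+\frac1{3m^2}\Big)^J\le K^{1/3}.$$
By the Cauchy–Schwarz inequality,
$$\Pr(v_t\in U)=\frac1K\sum_{v\in C_t}\mathbb E_0\Big[\frac{dP_v}{dP_0}\mathbf 1\{v\in U\}\Big]\le\Big(K^{1/3}\cdot\frac{2m^8J}K\Big)^{1/2}\le\frac1{16}.$$

**Conclusion.** The expected number of short stages is at most $N/16$. By Markov's inequality, fewer than $N/2$ stages are short with probability at least $7/8$. In that case, completing all $N$ stages would take more than $NJ/2$ visits.

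So with probability at least $3/4$, the event $E$ fails and the last stage is not completed. The simulated run is then the true run, and its output does not touch $v_N$. Lemma 4 gives $\operatorname{gap}(\hat w)\ge1/(10m)\ge2\varepsilon$. Averaging over the algorithm's random bits, and then fixing a choice of blocks and keys for which this probability is at least $3/4$, proves the theorem. ∎
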